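# How much can Hotelling's $T^2$-test be improved? Cone alternatives with nuisance covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-variate normal mean is tested at level $\alpha$ against a closed convex cone, from $n$ observations with unknown covariance matrix $\Sigma$. Tsai (2024) asserted that Hotelling's $T^2$-test is inadmissible when the cone is the positive orthant. We determine how much power a dominating test can gain. The answer is governed by $w(\Sigma)$, the null probability that the restricted maximum likelihood estimator of the mean vanishes. For every $n>p$, a dominating test differs from the $T^2$-test with null probability at most $2\alpha w(\Sigma)$. Conversely, for cones containing no line and $n\ge p+7$, we construct similar tests that dominate it for all means in the cone and all $\Sigma$. For such cones, as $p\to\infty$ with $p/n$ bounded away from one, the largest gain at $\Sigma$ tends to zero if and only if $p^{-1/2}\log(1/w(\Sigma))\to\infty$. It tends to its maximal value $1-\alpha$ if and only if this ratio tends to zero. For the orthant, diagonal $\Sigma$ and $p=o(n)$, the largest gain is $(e^{3/8}/2+o(1))^p$.

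*AMS subject classification*: 62C15, 62H15.

## 1. Introduction and preliminary notions

Let $X_1,\dots,X_n$ be independent $N_p(\theta,\Sigma)$ vectors, where $n>p\ge2$ and $\Sigma$ is an unknown member of the set $\mathcal M$ of positive definite matrices. Given a closed convex cone $\mathcal C\neq\{0\}$ and a fixed level $\alpha\in(0,1)$, we test
$$H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\in\mathcal C\setminus\{0\}.\tag{1.1}$$
The cone is called *pointed* if it contains no line. The leading example is the positive orthant $\mathcal O_p^+$.

Against the global alternative, Hotelling's $T^2$-test is admissible (Stein [15]). It makes no use of $\mathcal C$, so one expects to do much better for (1.1). When $\Sigma$ is known this is true: Praestgaard [12] showed that the restricted likelihood ratio test dominates the $\chi^2$-test on the cone. For $\mathcal O_p^+$ and $\Sigma=I$ the gain tends to $1-\alpha$ as $p\to\infty$, as one sees by taking all coordinates of $\sqrt n\,\theta$ equal to $p^{-3/8}$. Separation rates for known $\Sigma$ were studied by Wei, Wainwright and Guntuboyina [20].

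For unknown $\Sigma$, tests of (1.1) were developed by Perlman [11], Tang [16], Wang and McDermott [19] and Sen and Tsai [13]. Tsai and Sen [18] studied the inadmissibility of the $T^2$-test under an $M$-matrix assumption on $\Sigma$. Tsai [17, Theorem 4.1] asserted that it is inadmissible against $\mathcal O_p^+$ without that assumption, appealing to the complete class theorem of Eaton [10]. That argument exhibits no dominating test and does not measure the improvement. We know of no earlier bound, in either direction, on the size of the improvement when $\Sigma$ is completely unknown.

Write $\psi_T$ for the level-$\alpha$ $T^2$-test, $\beta_T$ for its power function, and $\beta_\psi$ for the power function of a test $\psi$. We consider two classes of level-$\alpha$ tests:

* $\mathcal D$ consists of those with $\beta_\psi\ge\beta_T$ on $(\mathcal C\setminus\{0\})\times\mathcal M$.
* The larger class $\mathcal D^+$ consists of those with $1-\beta_\psi\le K(1-\beta_T)$ on that set, for some finite $K$ that may depend on $\psi$.

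The object of this paper is the largest gain
$$G(\Sigma)=\sup_{\psi\in\mathcal D}\ \sup_{\theta\in\mathcal C}\ \{\beta_\psi(\theta,\Sigma)-\beta_T(\theta,\Sigma)\}\in[0,1-\alpha].$$
Let $\mathcal C^\circ=\{a: a'u\le0\text{ for all }u\in\mathcal C\}$ be the polar cone, let $Z\sim N_p(0,I)$, and put
$$w(\Sigma)=P\{\Sigma^{-1/2}Z\in\mathcal C^\circ\},\qquad L(\Sigma)=-\log w(\Sigma).$$
For the orthant, $w(\Sigma)$ is the weight $w(p,0;\Sigma)$ of [17].

In Section 2 we show that every test in $\mathcal D^+$ nearly coincides with $\psi_T$ when $w(\Sigma)$ is small. In Section 3, for pointed cones and $n\ge p+7$, we show that any test of sufficiently small conditional level can be incorporated into a member of $\mathcal D$. In Section 4 the two results are matched for pointed cones as $p\to\infty$. If $p/n$ is bounded away from one, $G(\Sigma)$ has a phase transition at $L(\Sigma)\asymp\sqrt p$. If $p=o(n)$ and the polar cone is not too thin, we find its limit and, for $\sqrt p\ll L(\Sigma)=O(p)$, its rate of decay. In particular, when $\Sigma$ is diagonal but not known to be so, the gain on the orthant is exponentially small in $p$, however fast $n/p$ grows.

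Throughout, we use the notation
$$x=\sqrt n\,\bar X,\quad V=\sum_iX_iX_i',\quad y=V^{-1/2}x,\quad \rho=|y|,\quad \mu=\sqrt n\,\theta,\quad\delta^2=\mu'\Sigma^{-1}\mu,\quad k=n-p.$$
By sufficiency, tests are functions of $(x,V)$. Since $\rho^2=T^2/(n-1+T^2)$, we have $\psi_T=1\{\rho>r\}$ for a constant $r$. Put $c=r^2/(1-r^2)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The following facts are standard (Anderson [2]).

(a) Under $H_0$, $y$ is independent of $V$ and is distributed as the first $p$ coordinates of a uniform point on the unit sphere of $R^n$. In particular, the conditional expectation $E_0[\,\cdot\mid V]$ does not depend on $\Sigma$.

(b) The likelihood ratio of $(\theta,\Sigma)$ to $(0,\Sigma)$ is $\exp(\mu'\Sigma^{-1}x-\delta^2/2)$.

(c) If $\Sigma=I$, then $\rho^2/(1-\rho^2)=|x|^2/Q$, where $Q\sim\chi^2_k$ is independent of $x\sim N_p(\mu,I)$.

By (c), $\beta_T$ is an increasing function of $\delta$. By (c) and the central limit theorem (compare Bai and Saranadasa [3]), if $p\to\infty$, $p/n\to\gamma<1$ and $\delta^2/\sqrt p\to t\in[0,\infty]$, then
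$$1-\beta_T\to\Phi\big(z_\alpha-t\sqrt{(1-\gamma)/2}\big),\qquad ck=p+O(\sqrt p).\tag{1.2}$$

A nonsingular linear map applied to both the data and the cone leaves $\rho$, $\delta$ and $w$ unchanged, and likewise the quantities $\omega$, $b$ and $\iota$ of Section 3. When working at one parameter point we may therefore assume $\Sigma=I$ and $\mu=\delta e_1$. We call this *standard position*.

## 2. What domination forces

### *2.1 The Birnbaum–Stein method*

We apply the half-space argument of Stein [15], keeping the mean fixed inside the cone and letting only the covariance matrix move. Define
$$\mathcal R=\{(x,V):\ a'x>r\sqrt{a'Va}\ \text{ for some }a\notin\mathcal C^\circ\},\qquad \Delta(\Sigma)=P_{0,\Sigma}(\{\rho>r\}\setminus\mathcal R).$$

**Theorem 2.1.** *Let $n>p\ge2$ and $\psi\in\mathcal D^+$. Then $\psi=1$ almost everywhere on $\mathcal R$, and for every $\Sigma$,*
$$E_{0,\Sigma}(\psi-\psi_T)_+\le E_{0,\Sigma}(\psi_T-\psi)_+\le\Delta(\Sigma).\tag{2.1}$$
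*Moreover, for an absolute constant $K_0$,*
$$\Delta(\Sigma)\le\min\{\alpha w(\Sigma),\ K_0(p^{-1/2}+k^{-1/2})\}.\tag{2.2}$$

**Proof.** Fix $a\notin\mathcal C^\circ$ and choose $\mu\in\mathcal C$ with $a'\mu=1$. Put $\Sigma_t=(I+taa')^{-1}$ and $W_a=2a'x-a'Va-r^2$. The likelihood ratio of $(\theta,\Sigma_t)$ to $(\theta,I)$ is a constant multiple of $e^{tW_a/2}$. Since $W_a\le\rho^2-r^2$, the definition of $\mathcal D^+$ gives
$$E_{\theta,I}[(1-\psi)e^{tW_a/2}]\le K\,E_{\theta,I}[(1-\psi_T)e^{tW_a/2}]\le K\qquad(t>0).$$
Letting $t\to\infty$ shows that $\psi=1$ almost everywhere on $\{W_a>0\}$.

Maximizing $W_a$ over positive multiples of $a$ shows that these sets cover $\mathcal R$. Rational vectors $a$ suffice, because $\mathcal C^\circ$ is closed. This proves the first assertion and the second inequality in (2.1). The first inequality in (2.1) holds because $\psi$ has level $\alpha$.

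The choice $a=V^{-1}x$ shows that $\{\rho>r\}\setminus\mathcal R\subseteq\{\rho>r,\ V^{-1}x\in\mathcal C^\circ\}$. When $\Sigma=I$, rotation invariance makes the direction of $V^{-1}x$ uniform and independent of $\rho$ under $H_0$. Hence $\Delta\le\alpha w$.

Next, fix a nonzero $u\in\mathcal C$, and let $v$ be the unit vector along $V^{-1/2}u$. The supremum of $a'x/\sqrt{a'Va}$ over $\{a:a'u>0\}$ is at least $|y-(v'y)v|$. By (a), with independent chi-square variables in each probability,
$$\Delta\le P\{\chi^2_p>c\chi^2_k\}-P\{\chi^2_{p-1}>c\chi^2_{k+1}\}.$$
The distribution functions of $\chi^2_j$ and $\chi^2_{j+1}$ differ by at most the supremum of the $\chi^2_j$ density, which is $O(j^{-1/2})$ for $j\ge2$. Changing the two degrees of freedom one at a time gives the remaining bound. ∎

The restricted maximum likelihood estimator of $\theta$ vanishes exactly when $V^{-1}x\in\mathcal C^\circ$, and this event has null probability $w(\Sigma)$. Thus a dominating test can pay for new rejections only with samples on which that estimator is zero.

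### *2.2 Bounds on the gain in power*

**Theorem 2.2.** *Let $n>p\ge2$ and $\psi\in\mathcal D^+$. For all $(\theta,\Sigma)$ and all $t\ge0$,*
$$\beta_\psi-\beta_T\le\Phi\big(\delta+\Phi^{-1}(\Delta(\Sigma))\big),\tag{2.3}$$
$$\beta_\psi-\beta_T\le\alpha w(\Sigma)e^{t/2}+P\{\chi^2_{p-1}+t\le c\chi^2_k\},\tag{2.4}$$
*where the two chi-square variables are independent.*

**Proof.** The test $f=(\psi-\psi_T)_+$ has size at most $\Delta(\Sigma)$ at $(0,\Sigma)$, so the Neyman–Pearson lemma gives (2.3).

For (2.4), work in standard position. On $\{x_1\le\sqrt t\}$ the likelihood ratio in (b) is at most $e^{t/2}$, so this set contributes at most $\alpha we^{t/2}$ to $E_{\theta,I}f$. If $x_1>\sqrt t$ and $f>0$, then $\rho\le r$, and (c) gives $t+\sum_{j\ge2}x_j^2\le cQ$. ∎

## 3. A class of dominating tests

In this section $\mathcal C$ is pointed and $k\ge7$. Berger [5] and Tang [16] improved nonsimilar tests by enlarging their rejection regions. The $T^2$-test is similar, so rejection probability has to be moved instead. We move it conditionally on $V$, which is the conditioning used by Wang and McDermott [19]. The difficulty is to retain domination for every $\Sigma$.

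### *3.1 The construction*

Let $U$ be the $p$-value of the $T^2$-test, so that $\psi_T=1\{U<\alpha\}$. Define
$$\omega(x,V)=\min_{u\in\mathcal C,\,|u|=1}\left(\frac{x'V^{-1}u}{\rho\sqrt{u'V^{-1}u}}\right)_+\in[0,1].$$
This measures how deep $-V^{-1}x$ lies inside $\mathcal C^\circ$. Put
$$\alpha_0=\min(\alpha,1-\alpha),\qquad\varepsilon_0=\frac{k-6}{250np},\qquad\kappa=\frac{\alpha_0\varepsilon_0}{30},$$
$$\tau=\kappa\,\omega(x,V)^3,\qquad\bar\tau=\kappa\,\omega(-x,V)^3,\qquad b(V)=E_0[\tau^2\mid V].$$
We call $b(V)$ the *budget*. It is positive by Proposition 3.3 below.

Let $\varphi$ be any test satisfying
$$E_0[\varphi\mid V]\le b(V).\tag{3.1}$$
Set
$$f_+=1\{\alpha\le U<\alpha+\tau\},\qquad g=\varphi\,1\{U\ge\alpha+\tau\},\qquad\zeta(V)=\frac{E_0[g\mid V]}{b(V)}\in[0,1],$$
$$f_-=1\{\alpha-\bar\tau-\zeta\bar\tau^2\le U<\alpha\},\qquad\psi_\varphi=\psi_T+f_++g-f_-.$$
The functions $f_+$ and $g$ have disjoint supports in $\{U\ge\alpha\}$, and $f_-\le\psi_T$. So $\psi_\varphi$ is a test.

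Under $H_0$, $U$ is uniform and independent of $(y/\rho,V)$, while $\tau$ and $\bar\tau$ are functions of $(y/\rho,V)$ with the same conditional law given $V$. Therefore
$$E_0[f_-\mid V]=E_0[\tau\mid V]+\zeta b(V)=E_0[f_++g\mid V],$$
and $\psi_\varphi$ is similar of size $\alpha$. Since $\bar\tau=0$ when $V^{-1}x\notin\mathcal C^\circ$, we also have
$$\psi_\varphi\ge\max(\psi_T,\varphi)\quad\text{on }\{V^{-1}x\notin\mathcal C^\circ\}.\tag{3.2}$$

We first check that $\rho$ is close to $r$ on the supports of $f_+$ and $f_-$.

**Proposition 3.1.** *If $|U-\alpha|\le2\tau$ and $1\le\lambda\le1+\tau$, then $|\lambda\rho/r-1|\le\varepsilon_0\omega^3$.*

**Proof.** Under $H_0$, the density $f$ of $\log\rho$ is proportional to $e^{pt}(1-e^{2t})^{k/2-1}$ on $t<0$, and so is log-concave. A $\chi^2_p$ variable is the product of $\rho^2$ and an independent $\chi^2_n$ variable, so
$$\operatorname{Var}(\log\rho)\le\tfrac14\operatorname{Var}(\log\chi^2_p)\le\pi^2/24.$$
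A density with variance $\sigma^2$ has supremum at least $(12\sigma^2)^{-1/2}$, so $\sup f>1/3$.

By log-concavity, the value of $f$ at the $q$-quantile is a concave function of $q$. It is therefore at least $\min(q,1-q)/3$. Since $2\tau\le\alpha_0/2$, it follows that $|\log(\rho/r)|\le6|U-\alpha|/\alpha_0$. Thus
$$|\log(\lambda\rho/r)|\le12\tau/\alpha_0+\tau\le\varepsilon_0\omega^3/2,$$
which implies the claim. ∎

### *3.2 The main inequality*

Suppose that $\Sigma=I$ and $e_1\in\mathcal C$. Let $M$ be a random $p\times p$ matrix, independent of $\rho$, with density proportional to $|\det M|^ke^{-|M|^2/2}$. Here $|M|$ is the Frobenius norm. Then $M'M$ is Wishart with $n$ degrees of freedom, and the orthogonal polar factor of $M$ is uniform and independent of $M'M$. By (a), under $H_0$ we may take
$$x=\rho M'e_1,\qquad V=M'M.\tag{3.3}$$
Write $\ell=M_{11}$ and $\xi(u)=(M')^{-1}u$. Then $x_1=\rho\ell$ and
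$$\omega=\min_{u\in\mathcal C,\,|u|=1}\left(\frac{\xi_1(u)}{|\xi(u)|}\right)_+.$$
Put $\omega_1=\xi_1(e_1)/|\xi(e_1)|$. When $\omega>0$ we have $\omega\le\omega_1\le1$. Both $\omega$ and $\omega_1$ are unchanged when $M$ is multiplied by a positive scalar.

**Proposition 3.2.** *Let $0<s\le1$, $\varepsilon=\varepsilon_0s^3$ and $R=\sqrt{np}$. For real $d$, define*
$$N_s(d)=E[Fe^{dh}],\qquad\text{where }F=\omega^3\,1\{s/2<\omega_1\le s\},\quad h=\ell-\varepsilon|\ell|.$$
*Then for every $d\ge0$,*
$$N_s(d)-N_s(-d)\ge\varepsilon(1-e^{-Rd})N_s(0).$$

**Proof.** We may assume $N_s(0)>0$. Let $E_d$ denote expectation under the density
$$\pi_d(M)\propto F\,|\det M|^k\exp(-|M|^2/2+dh),$$
and put $m(d)=E_dh=(\log N_s)'(d)$ and $\Gamma_d=(E_d|M|^2)^{1/2}$. We shall prove that
$$m(d)+m(-d)\ge\varepsilon R\qquad(d\ge0).\tag{3.4}$$

*Scaling.* Substitute $tM$ for $M$ in $\int\pi_d=1$ and differentiate at $t=1$. Since $F$ is scale invariant and $p^2+pk=R^2$, this gives
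$$\Gamma_d^2=R^2+d\,m(d).\tag{3.5}$$
As $|m(d)|\le2\Gamma_d$, we obtain $\Gamma_d\le R+2|d|$.

*Translation.* Let $F(M)>0$, $t>0$, $M_t=M+te_1e_1'$ and $q=\xi_1(e_1)>0$. Denote by $\xi^t(u)$ the vector $\xi(u)$ computed from $M_t$. The Sherman–Morrison formula gives $\det M_t=(1+tq)\det M$ and, for nonzero $u\in\mathcal C$,
$$\xi_1^t(u)=\frac{\xi_1(u)}{1+tq},\qquad\frac{\xi^t(u)}{\xi_1^t(u)}=(1+tq)\frac{\xi(u)}{\xi_1(u)}-tq\,\frac{\xi(e_1)}{\xi_1(e_1)}.$$
Taking $u=e_1$ shows that $\omega_1(M_t)=\omega_1(M)$. For general $u$, the last vector has norm at most $(1+2tq)/\omega(M)$. Hence $\omega(M_t)\ge(1+tq)^{-2}\omega(M)$, and
$$\pi_d(M_t)\ge\pi_d(M)\,(1+tq)^{k-6}\exp\{-t\ell-t^2/2+(d-\varepsilon|d|)t\}.$$
The integral of the left side over $M$ is at most one. Integrate, use $e^z\ge1+z$, divide by $t$, and let $t\downarrow0$. By Fatou's lemma,
$$E_d\ell\ge d-\varepsilon|d|+(k-6)E_dq.$$
Now $1=|M'\xi(e_1)|\le|M|\,|\xi(e_1)|$, so $q=\omega_1|\xi(e_1)|\ge s/(2|M|)$. Jensen's inequality gives $E_dq\ge s/(2\Gamma_d)$. Since $E_d|\ell|\le\Gamma_d$, we conclude that for all real $d$,
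$$m(d)\ge d-\varepsilon(R+3|d|)+\frac{(k-6)s}{2(R+2|d|)}.\tag{3.6}$$

*The case $0\le d\le4R/s$.* Applying (3.6) to $d$ and $-d$ gives
$$m(d)+m(-d)-\varepsilon R\ge\frac{(k-6)s}{R+2d}-\varepsilon(3R+6d)\ge\frac{(k-6)s^2}{R}\Big(\frac19-\frac{27}{250}\Big)>0.$$

*The case $d>4R/s$.* The first column of $M$ has inner product $1>0$ with $\xi(e_1)$, and the angle between $\xi(e_1)$ and $e_1$ has cosine $\omega_1>s/2$. Hence $-\ell\le(1-s^2/4)^{1/2}|M|$. It follows that $-h\le A|M|$, where
$$A=(1-s^2/4)^{1/2}+\varepsilon,\qquad A^2\le1-s^2/4+3\varepsilon.$$
Put $Y=-m(-d)$. If $Y>A^2d$, then (3.5) gives $Y^2\le A^2\Gamma_{-d}^2=A^2(R^2+dY)$, and dividing by $Y$ gives
$$Y\le A^2d+R^2/d.$$
This bound is trivial if $Y\le A^2d$. Combining it with (3.6) for $m(d)$, we get
$$m(d)+m(-d)-\varepsilon R\ge\frac{ds^2}4-\frac{R^2}d-\varepsilon(2R+6d)\ge d\Big(\frac{3s^2}{16}-7\varepsilon\Big)>0.$$

This proves (3.4). Integrating it yields $N_s(-d)\le e^{-\varepsilon Rd}N_s(d)$. Since $m$ is nondecreasing, (3.4) also gives $m(d)\ge0$ for $d\ge0$, so $N_s(d)\ge N_s(0)$. Finally, $1-e^{-\varepsilon Rd}\ge\varepsilon(1-e^{-Rd})$ by concavity. ∎

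### *3.3 Power domination*

**Theorem 3.1.** *Let $\mathcal C$ be pointed, let $n\ge p+7$, and let $\varphi$ satisfy (3.1). Then $\psi_\varphi$ is a similar test in $\mathcal D$. For all $\theta\in\mathcal C$ and $\Sigma\in\mathcal M$,*
$$\beta_{\psi_\varphi}-\beta_T\ge E_{\theta,\Sigma}\big[g\,(1-e^{-\mu'\Sigma^{-1}x})_+\big].\tag{3.7}$$

**Proof.** Similarity was shown above. For $\theta\ne0$, work in standard position, use (3.3), and put $d=r\delta$. By (b) and similarity,
$$e^{\delta^2/2}(\beta_{\psi_\varphi}-\beta_T)=E_0[(f_++g-f_-)(e^{\delta x_1}-1)].\tag{3.8}$$
In the sums below $s$ runs over $1,\frac12,\frac14,\dots$, so the events $\{s/2<\omega_1\le s\}$ partition $\{\omega>0\}$. On each of them, $\tau\le\varepsilon_0\omega^3\le\varepsilon_0s^3$.

Given $M$, the event $f_+=1$ has probability $\tau$. On this event $\delta x_1\ge dh$, by Proposition 3.1. Therefore
$$E_0[f_+(e^{\delta x_1}-1)]\ge\kappa\sum_s\{N_s(d)-N_s(0)\}.$$

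In the term containing $f_-$, replace $x$ by $-x$, which preserves the null distribution. Given $M$, the resulting event has probability $\lambda\tau$, where $\lambda=1+\zeta\tau$. On this event, Bernoulli's inequality and Proposition 3.1 give
$$\lambda(e^{-\delta\rho\ell}-1)\le e^{-\lambda\delta\rho\ell}-1\le e^{-dh}-1.$$
Therefore
$$E_0[f_-(e^{\delta x_1}-1)]\le\kappa\sum_s\{N_s(-d)-N_s(0)\}.$$

Where $g>0$ we have $\rho\le r$, so $\delta|x_1|\le d\sqrt{\operatorname{tr}V}=d|M|$. Also $|M|$ is independent of $M/|M|$, hence of $\tau$, and $E|M|\le R$. By (3.1) and Jensen's inequality,
$$E_0[g(1-e^{\delta x_1})_+]\le E[\tau^2(1-e^{-d|M|})]\le(1-e^{-Rd})\,\kappa\sum_s\varepsilon_0s^3N_s(0).$$

By these three bounds and Proposition 3.2, the right side of (3.8) is at least $E_0[g(e^{\delta x_1}-1)_+]$. In view of (b), this is (3.7). ∎

### *3.4 The size of the budget*

Let $\mathcal K_\Sigma=-\Sigma^{1/2}\mathcal C^\circ$. This cone has standard Gaussian measure $w(\Sigma)$. Its inradius is
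$$\iota(\Sigma)=\max_{a\ne0}\ \min_{u\in\mathcal C\setminus\{0\}}\frac{a'u}{\sqrt{a'\Sigma a}\,\sqrt{u'\Sigma^{-1}u}}.\tag{3.9}$$

**Proposition 3.3.** *There is a constant $K_1$, depending only on $\alpha$, such that for every $V\in\mathcal M$,*
$$L(V)\le\log\frac1{b(V)}\le L(V)+6\log\frac1{\iota(V)}+K_1\log p,\qquad \iota(V)\ge\frac{w(V)}{2p^{3/2}}>0.$$

**Proof.** Let $\mathcal S$ be the set of unit vectors of $V^{-1/2}\mathcal C$. Then $\omega=\min_{u\in\mathcal S}(u'y/|y|)_+$, and under $H_0$ the direction of $y$ is that of $Z$. Since $\tau\le1$ vanishes unless $y\in\mathcal K_V$, we have $b\le w$. The cone $\mathcal C$ is pointed, so $\mathcal C^\circ$ has interior points and $w>0$.

By Markov's inequality and the independence of the length and direction of $Z$, the set $\mathcal B=\mathcal K_V\cap\{|z|\le\sqrt{2p}\}$ has Gaussian measure at least $w/2$. Choose a unit vector $v$ with $v'u\ge\iota$ for all $u\in\mathcal S$. The translate $\mathcal B+(2p)^{-1/2}v$ has Gaussian measure at least $e^{-1-1/(4p)}w/2\ge w/7$. Every direction in this translate has $\omega\ge\iota/(2p+1)$. Thus
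$$b\ge\frac{\kappa^2w\,\iota^6}{7(2p+1)^6}.$$
As $1/\kappa\le7500\,p(p+7)/\alpha_0$, the upper bound on $\log(1/b)$ follows.

Let $z_*$ be the point of smallest norm in the convex hull of $\mathcal S$. Then $z_*'u\ge|z_*|^2$ on $\mathcal S$, so $|z_*|\le\iota$. By Carathéodory's theorem, $z_*$ is a convex combination of points of $\mathcal S$ in which some $u_1$ has weight at least $1/(p+1)$. Hence every $z\in\mathcal B$ satisfies
$$0\le u_1'z\le(p+1)z_*'z\le(p+1)\iota\sqrt{2p}.$$
The Gaussian measure of this slab is at most $(p+1)\iota\sqrt{p/\pi}\le p^{3/2}\iota$, and it is at least $w/2$. ∎

We also need to pass from $V$ to $\Sigma$. Condition number bounds for the statistical dimension of a cone are given by Amelunxen, Lotz and Walvin [1]. The following is an analogue for $L$.

**Proposition 3.4.** *Let $\nu$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}V$. Then $L(V)\le\nu L(\Sigma)$ and $\iota(V)\ge\nu^{-1/2}\iota(\Sigma)$.*

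**Proof.** The second claim is immediate from (3.9). For the first, note that $w$ is unchanged when its argument is multiplied by a positive scalar. So we may take $\Sigma=I$ and $V=\operatorname{diag}(e^{a_j})$ with $0\le a_j\le\log\nu$.

Let $L_t=L(V^t)$, and let $Y$ be $Z$ conditioned to lie in $V^{t/2}\mathcal C^\circ$. Differentiating the $N_p(0,V^{-t})$ density gives
$$\frac{dL_t}{dt}=\frac12\sum_ja_j(EY_j^2-1).$$
A standard normal vector conditioned on a convex set has variance at most one in every direction (Brascamp and Lieb [7]). With $m=EY$, we therefore have $dL_t/dt\le\frac12|m|^2\log\nu$. By Jensen's inequality,
$$e^{|m|^2}\le Ee^{m'Y}\le e^{L_t+|m|^2/2},$$
so $|m|^2\le2L_t$. Hence $dL_t/dt\le L_t\log\nu$, and integration over $[0,1]$ finishes the proof. ∎

## 4. The largest gain in high dimension

We now let $p\to\infty$. The sample size, the pointed cone $\mathcal C$ and the parameters may all depend on $p$. We write $L=L(\Sigma)$ and $G=G(\Sigma)$.

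In standard position, the $n\times p$ data matrix is a standard Gaussian matrix plus a matrix of norm $\delta$. By Davidson and Szarek [8, Theorem II.13], for $t>0$,
$$P\{\text{all its singular values are within }\sqrt p+\delta+t\text{ of }\sqrt n\}\ge1-2e^{-t^2/2}.\tag{4.1}$$

### *4.1 The detection boundary*

Let
$$D=\max_{u\in\mathcal C,\,|u|=1}\frac{(u'V^{-1}x)_+}{\sqrt{u'V^{-1}u}},\qquad\Lambda=\log\frac1{b(V)},\qquad\varphi^*=1\{nD^2>16\Lambda\}.$$
Note that $D$ is the distance from $y$ to the cone $-\mathcal K_V$.

We verify (3.1) for $\varphi^*$. The Gaussian isoperimetric inequality (Borell [6]) states that the $t$-neighbourhood of a set of measure $w$ has measure at least $\Phi(\Phi^{-1}(w)+t)$. Here $\Phi^{-1}(w(V))\ge-\sqrt{2L(V)}\ge-\sqrt{2\Lambda}$. Under $H_0$, the product of $y$ and an independent $\chi_n$ variable is standard normal. Also $P\{\chi^2_n\ge n/2\}\ge1/2$, since $n\ge9$. Consequently, for fixed $V$,
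$$E_0[\varphi^*\mid V]\le2P\{\operatorname{dist}(Z,-\mathcal K_V)>\sqrt{8\Lambda}\}\le2\Phi(-\sqrt{2\Lambda})\le b(V).$$

Thus $\psi^*=\psi_{\varphi^*}$ belongs to $\mathcal D$, and it depends only on $n,p,\alpha$ and $\mathcal C$. Since $D>0$ implies $V^{-1}x\notin\mathcal C^\circ$, (3.2) gives $\psi^*\ge\varphi^*$. The next theorem shows that this single test attains, at every $\Sigma$, the smallest order of noncentrality at which any dominating test can gain.

**Theorem 4.1.** *Let $\mathcal C$ be pointed, $p\to\infty$ and $p/n\le\gamma<1$. Put $H=L+\log p$. There is a constant $K=K(\alpha,\gamma)$ such that the following hold along every sequence $(\theta,\Sigma)\in\mathcal C\times\mathcal M$.*

*(i) If $\delta^2\le H/2$, then $\sup_{\psi\in\mathcal D^+}(\beta_\psi-\beta_T)\to0$.*

*(ii) If $\delta^2\ge KH$, then $\beta_{\psi^*}\to1$.*

**Proof.** By (2.2),
$$\log(1/\Delta)\ge\max\{L,\tfrac12\log p-O(1)\}\ge H/3-O(1).$$
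Hence $-\Phi^{-1}(\Delta)\ge(1+o(1))\sqrt{2H/3}$, and (i) follows from (2.3).

For (ii) we argue along subsequences. If $\delta^2\ge p^{3/4}$, then $\beta_{\psi^*}\ge\beta_T\to1$ by (1.2). So suppose $\delta^2<p^{3/4}$, and work in standard position. By (4.1), with probability tending to one the condition number of $V$ is bounded by a constant depending only on $\gamma$. Propositions 3.3 and 3.4 then give $\Lambda\le K_2H$, with $K_2=K_2(\alpha,\gamma)$.

Let $e=n^{-1/2}(1,\dots,1)'\in R^n$, and write the first column of the data matrix as $\delta e+\tilde Z$. Let $\Pi$ be the projection onto the orthogonal complement of the other $p-1$ columns. The formula for a partial regression coefficient gives
$$D\ge\frac{e_1'V^{-1}x}{\sqrt{e_1'V^{-1}e_1}}=\frac{e'\Pi(\delta e+\tilde Z)}{|\Pi(\delta e+\tilde Z)|}\ge\frac{(1-\gamma-o_P(1))\,\delta}{\sqrt n}.\tag{4.2}$$
The last step uses $|\Pi e|^2\sim\mathrm{Beta}(\frac{k+1}2,\frac{p-1}2)$, $e'\Pi\tilde Z=O_P(1)$, $\delta\to\infty$, and $|\delta e+\tilde Z|=\sqrt n(1+o_P(1))$. If $K>16K_2/(1-\gamma)^2$, it follows that $E_{\theta,I}\varphi^*\to1$. ∎

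Suppose now that $p/n\to\gamma'\le\gamma$ and $L/\sqrt p\to\lambda\in[0,\infty]$, and put $A=\sqrt{(1-\gamma')/2}$. For $\delta^2\le H/2$, the gain is negligible by (i). For $\delta^2>H/2$, it is at most the value of $1-\beta_T$ at $\delta^2=H/2$. At $\delta^2=KH$, the test $\psi^*$ gains $1-\beta_T-o(1)$. By (1.2),
$$\Phi(z_\alpha-KA\lambda)\le\liminf G\le\limsup G\le\Phi(z_\alpha-A\lambda/2).$$
Every sequence has a subsequence of this kind, so we have proved the following.

**Theorem 4.2.** *Let $\mathcal C$ be pointed, $p\to\infty$ and $p/n\le\gamma<1$. Then*
$$G\to0\iff L/\sqrt p\to\infty,\qquad\qquad G\to1-\alpha\iff L/\sqrt p\to0.$$

### *4.2 Sharp constants*

**Theorem 4.3.** *Let $\mathcal C$ be pointed, $p\to\infty$ and $p/n\to0$. Assume that $\log(p/\iota(\Sigma))=o(L)$.*

*(i) If $L/\sqrt p\to\lambda<\infty$, then $G\to\Phi(z_\alpha-\sqrt2\,\lambda)$.*

*(ii) If $L/\sqrt p\to\infty$ and $L=O(p)$, then*
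$$-\log G\sim L-\frac p2\big(1-e^{-2L/p}\big).$$

**Proof.** Take $\Sigma=I$ and $e_1\in\mathcal C$, and fix a small $\eta>0$. For the lower bounds on $G$ we use alternatives $\mu=\delta e_1$ with $\delta\to\infty$ and $\delta^2=O(p)$. Let
$$\mathcal E=\{V:\ b(V)\ge e^{-(1+\eta)L}\}.$$
By Propositions 3.3 and 3.4, for large $p$ this set contains every $V$ with condition number at most $1+\eta/2$. By (4.1), its complement has probability at most $2e^{-c_\eta n}$ under these alternatives, for some $c_\eta>0$.

Define
$$y_*=\frac{x_1}{\sqrt{V_{11}}},\qquad B=\frac{\rho^2-y_*^2}{1-y_*^2}.$$
Condition on the first column of the data matrix. Then $B$ is the squared cosine between a fixed vector and a uniform $(p-1)$-dimensional subspace of $R^{n-1}$. So, under both $H_0$ and our alternatives, $B\sim\mathrm{Beta}(\frac{p-1}2,\frac k2)$ is independent of that column, and in particular of $(x_1,y_*)$.

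Under $H_0$, (a) shows that $(y_*,B)$ is independent of $V$. The spherical cap bound (Ball [4, Lemma 2.2]) gives $P_0\{y_*>t\}\le e^{-nt^2/2}$ for $t\ge0$. Under our alternatives, $\sqrt n\,y_*/\delta\to1$ in probability.

(i) By (2.2) and (2.3), the gain tends to zero uniformly over $\delta^2\le(2-\eta)L$. For larger $\delta$ it is at most $1-\beta_T$. Hence (1.2) gives
$$\limsup G\le\Phi\big(z_\alpha-(2-\eta)\lambda/\sqrt2\big).$$
Conversely, the test $\varphi=1_{\mathcal E}\,1\{\sqrt n\,y_*>\sqrt{2(1+\eta)L}\}$ satisfies (3.1). At $\delta^2=2(1+2\eta)L$ its power tends to one, and the computation in (4.2) shows that $P\{V^{-1}x\in\mathcal C^\circ\}\to0$. By (3.2), $\beta_{\psi_\varphi}\to1$, so
$$\liminf G\ge\Phi\big(z_\alpha-\sqrt2(1+2\eta)\lambda\big).$$
Now let $\eta\to0$.

(ii) Put $s=1-e^{-2L/p}$ and $J(t)=-\frac12\{t+\log(1-t)\}$. The claim is that $-\log G\sim pJ(s)$. Note that $s$ stays away from one, that $s\sqrt p\to\infty$, and that $J(s)\asymp s^2$. Also, $J((1\pm\eta)s)/J(s)\to1$ as $\eta\to0$, uniformly in $p$.

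Suppose that $t\asymp s$ stays away from one. The large and moderate deviation theorems for sums (Dembo and Zeitouni [9, Theorems 2.2.3 and 3.7.1]) give
$$\log P\{\chi^2_{p-1}\le p(1-t)\}\sim-pJ(t).\tag{4.3}$$
If $j/p\to\infty$, then for each fixed small $\eta'>0$,
$$P\{|\chi^2_j/j-1|>\eta't\}\le2e^{-j\eta'^2t^2/8},\tag{4.4}$$
which is negligible in comparison. Writing $B$ as a ratio $\chi^2_{p-1}/\chi^2_{n-1}$, we see that (4.3) also holds with $nB$ in place of $\chi^2_{p-1}$.

For the upper bound on $G$, take $t=ps$ in (2.4). The first term equals $\alpha e^{-pJ(s)}$. By (1.2) and (4.4), $c\chi^2_k\le p(1+2\eta s)$ except with negligible probability. So the second term is at most $\exp\{-(1+o(1))pJ((1-2\eta)s)\}$.

For the lower bound, put $s_j=(1+j\eta)s$, with $\eta$ so small that $s_4$ stays away from one. Define
$$\varphi=1_{\mathcal E}\,1\{y_*>0,\ \ ps_1<ny_*^2\le ps_3,\ \ nB\le p(1-s_4)\}.$$
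Convexity gives $J(s_4)\ge(s_4/s_1)J(s_1)$. So, for large $p$ and $V\in\mathcal E$,
$$E_0[\varphi\mid V]\le e^{-ps_1/2-pJ(s_1)}=(1-s_1)^{p/2}\le(1-s)^{(1+\eta)p/2}=e^{-(1+\eta)L}\le b(V).$$
Thus (3.1) holds.

Where $\varphi=1$ we have $n\rho^2\le ny_*^2+nB\le p(1-\eta s)$. Since $s\sqrt p\to\infty$, the $p$-value $U$ tends to one uniformly on this set. Hence $g=\varphi$ for large $p$.

Take $\delta^2=ps_2$. The event $\{ps_1<ny_*^2\le ps_3,\ \delta x_1\ge1\}$ has probability tending to one and is independent of $B$. By (3.7),
$$G\ge(1-e^{-1})\big[(1-o(1))P\{nB\le p(1-s_4)\}-2e^{-c_\eta n}\big]=\exp\{-(1+o(1))pJ(s_4)\}.$$
Letting $\eta\to0$ in both bounds completes the proof. ∎

### *4.3 The positive orthant*

**Theorem 4.4.** *Let $\mathcal C=\mathcal O_p^+$. In (ii)–(iv), let $p\to\infty$ with $p/n\le\gamma<1$.*

*(i) If the off-diagonal entries of $\Sigma^{-1}$ are nonpositive, then for every $n>p$ and $\psi\in\mathcal D^+$,*
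$$E_{0,\Sigma}|\psi-\psi_T|\le\alpha\,2^{1-p}.$$

*(ii) For such $\Sigma$, $G$ is exponentially small in $p$. If $\Sigma$ is diagonal and $p/n\to0$, then*
$$G^{1/p}\to\tfrac12e^{3/8}=0.727\ldots$$

*(iii) If the correlation matrix of $\Sigma$ has condition number $o(\sqrt p)$, then $G\to0$.*

*(iv) If $\Sigma^{-1}=I+\mathbf 1\mathbf 1'$, then $G\to1-\alpha$, and $\psi^*$ attains this limit.*

**Proof.** Here $w(\Sigma)=P\{N_p(0,\Sigma^{-1})\le0\}$. Orthant probabilities increase with the correlations (Slepian [14]), so $w\le2^{-p}$ in (i). Theorem 2.1 gives the stated bound.

For (ii), take $t=p$ in (2.4). The first term is at most $(\sqrt e/2)^p$. The event in the second term requires $\chi^2_{p-1}\le p/2$ or $c\chi^2_k\ge3p/2$, and both have exponentially small probability by (1.2). For diagonal $\Sigma$ we have $L=p\log2$ and $\iota=p^{-1/2}$. Theorem 4.3(ii) then gives $-\log G\sim p(\log2-3/8)$.

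For (iii), $w$ depends on $\Sigma$ only through its correlation matrix. If that matrix has condition number $\nu$, Proposition 3.4 gives $p\log2\le\nu L$. Now apply Theorem 4.2.

For (iv), $w=P\{Z_j\le Z_0,\ 1\le j\le p\}=1/(p+1)$, where the $Z_j$ are independent standard normal variables. Apply Theorem 4.1(ii) and (1.2) at $\delta^2=KH$. ∎

## 5. General remarks

No result of [17] is used above, for the following reason. The argument given there for Theorems 4.1 and 4.2 identifies the set of natural parameters $\Sigma^{-1}\theta$ with the cone itself. As $\Sigma$ ranges over $\mathcal M$ and $\theta$ over $\mathcal C\setminus\{0\}$, that set is in fact the whole complement of $\mathcal C^\circ$. The conclusion for the orthant is correct when $n\ge p+7$, as one sees by taking $\varphi=b(V)$ in (3.7). The conclusion for the half-space is not: there $w\equiv0$, and our Theorem 2.1 leaves no room for any improvement.

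Theorem 4.4 shows that inadmissibility alone says little about the cost of using the $T^2$-test. For one cone and one sequence of sample sizes, the largest gain is exponentially small at some covariance matrices and tends to $1-\alpha$ at others. The obstruction is not the accuracy with which $\Sigma$ can be estimated, since the bound in Theorem 4.4(i) is the same for all $n$. It comes from having to keep the type II error under control at nearly singular covariance matrices. Allowing that error to grow by a constant factor does not help, because all our upper bounds hold for $\mathcal D^+$. They do not cover tests that are allowed a small additive loss of power.

The tests of Section 3 were designed to match these bounds, and we have not optimized their constants for practical use. Two cases remain open: the construction for $p<n<p+7$, and the sharp constants when $p/n\to\gamma>0$. In the second case $L(V)/L(\Sigma)$ need not tend to one, so a finer analysis of $w(V)$ is required.
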